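# A Sharp Rigidity Threshold for State-Space Gradient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum and Kalman gradient methods can be derived by postulating that the gradient along the optimizer's path follows a linear state-space model. We ask which loss functions make this postulate true. For continuous-time stochastic gradient descent and models with two decay rates $\lambda<\mu$, there is a sharp threshold in every dimension. If $\mu\le3\lambda$ the loss must be quadratic, while for every $\mu>3\lambda$ a non-quadratic loss realizes the model with martingale noise. The proof identifies two-rate losses with the fixed points of Polchinski's renormalization group equation in the local potential approximation. As a consequence, that equation has only quadratic fixed points in spatial dimension four and above, for any number of fields and with no symmetry or growth assumption.

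## 1 Introduction

Many stochastic optimization algorithms replace the latest noisy gradient by a weighted average of earlier ones. Such an average can be read as a filter, and a filter presupposes a model of the signal. Casgrain (2019, Section 5.2) obtains momentum and Kalman gradient methods from a variational principle by assuming that, along the path $X_t\in\mathbb R^d$ of the optimizer, the loss $f$ satisfies

$$\partial_i f(X_t)=b^\top y_{i,t},\qquad dy_{i,t}=-A\,y_{i,t}\,dt+dM_{i,t},\qquad y_{i,t}\in\mathbb R^{\tilde d}.\tag{1}$$

The eigenvalues of $A$ are the rates at which gradients are expected to decay. One state gives classical momentum, and several states give methods with several momentum buffers. Casgrain takes $M_i$ to be Brownian. We allow any square-integrable martingale, which leaves the gradient forecast $b^\top e^{-Ah}y_{i,t}$ unchanged.

The model (1) is imposed directly on the gradient process. Yet that process is already determined once a loss, an optimizer and a source of noise have been chosen. This raises a question: *for which losses is (1) true?*

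Under stochastic gradient descent (SGD), quadratic losses satisfy (1), with the eigenvalues of the Hessian as decay rates. One might expect no other examples. We show that for two states this depends only on the ratio of the two rates, and that the critical ratio is three.

### 1.1 Related Work

Filtering interpretations of gradient methods also appear in Vuckovic (2018) and Aitchison (2018), and Lucas et al. (2018) propose several momentum buffers. Mandt et al. (2017) obtain linear dynamics for SGD by approximating the loss with a quadratic. Our question runs in the opposite direction, from the dynamics back to the loss.

It leads to an equation that is known in two other fields. In the theory of the renormalization group, it is the fixed point equation of the local potential approximation. Osborn and Twigg (2009) record that each fixed point carries two explicit families of eigenfunctions, which is the algebra behind one direction of our Theorem 3.1. The Legendre transformation that we use is that of Morris (2005). Felder (1987) constructed non-Gaussian one-component fixed points in spatial dimensions $2<D<4$. The existence half of our threshold is thus essentially Felder's result in new variables, and we include a short proof because it gives explicit curvature bounds.

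For $D\ge4$, non-Gaussian fixed points are expected not to exist. The arguments known to us concern a single field or an $O(N)$-invariant potential, where the equation is an ODE; see Hasenfratz and Hasenfratz (1986) and Percacci and Vacca (2014). Rosten (2008) gives a diagrammatic argument for the full flow equation of a single field.

The same equation describes positive standing waves of the logarithmic Schrödinger equation with a repulsive harmonic potential. Zhang and Zhang (2020) prove that a positive solution exists when the potential is weak, and Carles and Su (2021) exhibit two Gaussian ones. Without the potential, d'Avenia et al. (2014) classify decaying positive solutions after proving radial symmetry. That route is closed here, since anisotropic Gaussians are solutions.

### 1.2 Contribution

Our main result is a Liouville theorem for the full partial differential equation, with a sharp range of parameters and no assumption of symmetry, convexity, decay or growth. To our knowledge it is new. It shows that a loss with two decay rates in ratio at most three is quadratic. It also classifies, in the corresponding range, all solutions of the two equations above. The key step is an identity for derivatives along rays in the Legendre dual variable, which yields a maximum principle when the ratio is at most three.

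### 1.3 Paper Structure

Section 2 defines the decay rates of a loss. Section 3 reduces the two-rate problem to an elliptic equation. Section 4 states the rigidity theorem and its sharpness, and Section 5 gives the consequences outside optimization. Proofs are collected in the appendices.

## 2 The Decay Rates of a Loss Function

Losses are assumed smooth throughout, and *quadratic* means a polynomial of degree at most two. The optimizer observes the gradient in white noise, $g_t\,dt=\nabla f(X_t)\,dt+\sigma\,dW_t$ with $\sigma>0$.

We first dispose of optimizers that pass these observations through a linear filter:

$$dX_t=-\Phi\,\hat y_t\,dt,\qquad d\hat y_t=-F\,\hat y_t\,dt+G\,g_t\,dt.\tag{2}$$

Here $\Phi,F,G$ are constant matrices and $\Phi$ has rank $d$. This covers momentum and steady-state Kalman gradient descent with a constant learning rate.

**Proposition 2.1.** *Let $\nabla f$ be Lipschitz. Suppose that, for fixed $A$ and $b$, the model (1) holds along (2) from every initial state. Then $f$ is quadratic.*

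*Proof.* See Appendix E.

The situation is different for SGD, $dX_t=-\eta\,g_t\,dt$. After rescaling time and multiplying $f$ by a constant, it becomes

$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t,\qquad\text{with generator}\quad\mathcal L=\Delta-\nabla f\cdot\nabla.\tag{3}$$

Call $f$ *admissible* if $\int(1+|\nabla f|^2)e^{-f}dx<\infty$. Then (3) does not explode and is reversible for the probability measure $\pi\propto e^{-f}dx$. Its semigroup is self-adjoint on $L^2(\pi)$, with Dirichlet form $\int|\nabla\varphi|^2d\pi$ (Bakry et al., 2014, Chapter 3). If $X_0\sim\pi$, the spectral theorem gives

$$\rho(t):=\mathbb E\big[\nabla f(X_t)\cdot\nabla f(X_0)\big]=\int_{[0,\infty)}e^{-\theta t}\,\mathfrak m_f(d\theta),$$

where $\mathfrak m_f$ is the spectral measure of $\nabla f$ for $-\mathcal L$. It has no atom at zero, because $\int\nabla f\,d\pi=0$. We call the points of its support the **rates** of $f$. Their ratios are unaffected by the rescaling that led to (3).

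Suppose that (1) holds along stationary SGD with square-integrable states, and let $q$ be the characteristic polynomial of $A$. Then

$$\rho(t)=\sum_i b^\top e^{-At}\,\mathbb E[y_{i,0}\,\partial_if(X_0)].$$

Applying $q(-d/dt)^2$ gives $\int q(\theta)^2e^{-\theta t}\,\mathfrak m_f(d\theta)=0$ for $t>0$. Hence every rate is an eigenvalue of $A$, and there are at most $\tilde d$ rates.

**Remark 1.** A prior on $f$ adds no freedom. Suppose that $f$ is random, that given $f$ the process $X$ is a stationary solution of (3), and that (1) holds under the joint law. The same computation applies to the averaged measure $\mathbb E\,\mathfrak m_f$. Since each $\mathfrak m_f$ is nonnegative, almost every draw of $f$ has its rates among the eigenvalues of $A$.

## 3 An Equation for Two-Rate Losses

Having two rates is a condition on the single scalar function $\rho$. It turns out to be equivalent to a pointwise equation for the loss.

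**Theorem 3.1 (Two-Rate Equation).** *Let $0<\lambda<\mu$. A loss is admissible with rates in $\{\lambda,\mu\}$ if and only if, after a translation and the addition of a constant, it solves*

$$\Delta f-\tfrac12|\nabla f|^2+(\lambda+\mu)f=\tfrac12\lambda\mu|x|^2\quad\text{on }\mathbb R^d.\tag{4}$$

*In that case the vector fields*

$$u=\frac{\mu x-\nabla f}{\mu-\lambda},\qquad v=\frac{\nabla f-\lambda x}{\mu-\lambda}\tag{5}$$

*have mean zero under $\pi$ and satisfy $\mathcal Lu=-\lambda u$ and $\mathcal Lv=-\mu v$. The model (1) holds along (3) with $A=\operatorname{diag}(\lambda,\mu)$, $b=(\lambda,\mu)^\top$ and $y_{i,t}=(u_i(X_t),v_i(X_t))^\top$.*

*Proof.* See Appendix B.

In particular, if $\lambda$ is the only rate, then $v=0$ and $\nabla f=\lambda x$. The one-state model behind classical momentum therefore holds only for isotropic quadratics.

## 4 Rigidity of Two-Rate Losses

We now state the main result.

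**Theorem 4.1 (Rigidity).** *Let $d\ge1$ and $0<\lambda<\mu\le3\lambda$. Every $C^2$ solution of (4) on $\mathbb R^d$ has the form*

$$f(x)=\tfrac12x^\top Hx-\frac{\operatorname{tr}H}{\lambda+\mu},$$

*where $H$ is a symmetric matrix with eigenvalues in $\{\lambda,\mu\}$.*

*Proof.* See Appendix C.

To see where the number three enters, take $\lambda=1$. We show that $u$ is the gradient of a convex function and that, once flat directions are removed, $u$ is a global coordinate. Let $K(u)$ be the Legendre transform of that function, and let $\mathcal E=u\cdot\nabla_u$. The functions $B=(\mathcal E-2)K$ and $Z=(\mathcal E-4)B$ satisfy

$$\mathcal LZ=Q+(3-\mu)\,\mathcal EB,$$

where $Q$ is a sum of squares that vanishes identically only when $K$ is quadratic. Integration along rays shows that $\mathcal EB\ge0$ at a global maximum of $Z$. For $\mu\le3$, both terms therefore have the sign needed for a maximum principle. A companion identity shows that the maximum is attained.

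### 4.1 Sharpness of the Threshold

**Theorem 4.2 (Non-Quadratic Losses).** *Let $\mu>3\lambda>0$. For $d=1$, equation (4) has an even, non-quadratic solution $f_1$ with*

$$\mu\Big(1-\frac{\mu}{4\lambda}\Big)\le f_1''<\mu.$$

*For every $d$, the function $\sum_if_1(x_i)$ solves (4), and its rates are exactly $\lambda$ and $\mu$.*

*Proof.* See Appendix D.

Combining the three theorems answers our question.

**Corollary 4.3.** *In every dimension, a non-quadratic admissible loss with rates $\lambda<\mu$ exists if and only if $\mu>3\lambda$.*

The examples have Lipschitz gradients, and their coordinates evolve independently, as in Casgrain's model. For $3\lambda<\mu<4\lambda$ they are strongly convex. Thus the constant three cannot be improved even among smooth, strongly convex losses.

## 5 Consequences for Two Related Equations

### 5.1 Fixed Points of the Renormalization Group

For $N$ scalar fields in spatial dimension $D$, the fixed points of Polchinski's equation in the local potential approximation are the solutions of

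$$\Delta V-\tfrac{D-2}{2}\,x\cdot\nabla V-|\nabla V|^2+DV=0\quad\text{on }\mathbb R^N.\tag{6}$$

This is equation (3.1) of Osborn and Twigg (2009) with zero anomalous dimension.

**Corollary 5.1.** *Let $D\ge4$ and $N\ge1$. The $C^2$ solutions of (6) are exactly the functions $V(x)=\frac12|\Pi x|^2-(\operatorname{rank}\Pi)/D$, where $\Pi$ is an orthogonal projection.*

*Proof.* Put $\lambda=(D-2)/2$ and $\mu=(D+2)/2$. Then $V$ solves (6) if and only if $f=\frac\lambda2|x|^2+2V-N\lambda/D$ solves (4). The condition $\mu\le3\lambda$ reads $D\ge4$. ∎

Every fixed point therefore splits into free fields and high-temperature fields. The ratio three of Corollary 4.3 is the upper critical dimension four, written in other units.

### 5.2 Logarithmic Schrödinger Equations

Carles and Su (2021) study, for $0<\omega<\kappa$, the stationary equation

$$-\tfrac12\Delta\psi-\tfrac12\omega^2|x|^2\psi=\kappa\,\psi\log\psi^2\quad\text{on }\mathbb R^d.\tag{7}$$

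**Corollary 5.2.** *All positive $C^2$ solutions of (7) are Gaussian if and only if $\omega\ge\frac{\sqrt3}{2}\kappa$.*

*Proof.* The substitution $\psi=e^{-f/2}$ turns (7) into (4) with $\lambda,\mu=2\big(\kappa\mp\sqrt{\kappa^2-\omega^2}\big)$. Here $\mu\le3\lambda$ is equivalent to $\omega^2\ge\frac34\kappa^2$. ∎

## 6 Discussion and Future Research Directions

A linear model for gradients makes a definite claim about the loss. Along SGD, one rate forces an isotropic quadratic, and two rates within a factor of three force a quadratic. Two more widely separated rates can describe a non-quadratic loss exactly.

We have not treated three or more rates along SGD. Nor have we classified the non-quadratic solutions above the threshold, or considered discrete time and state-dependent noise. Corollary 5.1 concerns the local potential approximation and makes no claim about the full field theory. For applications, a natural next step is a stability estimate: if $\mathfrak m_f$ is close to a measure with two atoms in ratio below three, must $\pi$ be close to a Gaussian?

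## Appendix A. A Priori Estimates

Replacing $f(x)$ by $f(x/\sqrt\lambda)$, we assume in Appendices A–D that $\lambda=1$. We write

$$\delta=\mu-1>0,\qquad p=\mu+1=\delta+2.$$

Matrices carry the Frobenius norm, and differential operators act on them entrywise. By elliptic regularity, $C^2$ solutions of (4) are smooth. With $H=\nabla^2f$, differentiating (4) gives

$$\mathcal L\nabla f=\mu x-p\nabla f,\qquad\mathcal LH=(H-I)(H-\mu I).\tag{8}$$

We use the strong maximum principle in the following form (Gilbarg and Trudinger, 2001, Theorem 3.5). If $\varphi\ge0$ and $\mathcal L\varphi\le c\varphi$ for a constant $c\ge0$, and $\varphi$ vanishes somewhere, then $\varphi\equiv0$.

The first lemma is a bound of Keller–Osserman type, proved by the cutoff argument used in Li and Yau (1986).

**Lemma A.1.** *Let $\mathcal L=\Delta-\beta\cdot\nabla$ on $\mathbb R^n$, let $Z\in C^2$, and let $N\ge Z$ be a function. Suppose there are constants $q\in(1,2]$ and $c,C_0>0$ such that, on $\{Z>C_0\}$,*

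$$\mathcal LZ\ge cN^q,\qquad|\beta|\le C_0\big(1+|x|+N^{(q-1)/2}\big).$$

*Then $Z$ is bounded above.*

*Proof.* For $R\ge1$, set $\zeta=1-|x|^2/R^2$, $k=2/(q-1)$ and $\eta=\zeta^k$. On $\{|x|<R\}$ we have $|\nabla\eta|/\eta\le C/(R\zeta)$ and $|\Delta\eta|/\eta\le C/\zeta^2$. Here and below, constants do not depend on $R$.

Suppose the maximum of $\eta Z$ on the closed ball exceeds $C_0$. It is then attained at an interior point where $Z>C_0$. At that point $\nabla Z=-Z\nabla\eta/\eta$ and $\mathcal L(\eta Z)\le0$, so

$$cN^q\le\mathcal LZ\le Z\Big(\frac{2|\nabla\eta|^2}{\eta^2}-\frac{\mathcal L\eta}{\eta}\Big)\le CN\big(\zeta^{-2}+N^{1/k}\zeta^{-1}\big).$$

Thus $\tau=\zeta N^{1/k}$ satisfies $c\tau^2\le C(1+\tau)$, and $\eta Z\le\tau^k\le C$. In all cases $\eta Z$ is bounded above uniformly in $R$. Let $R\to\infty$. ∎

**Lemma A.2.** *For any $\mu>1$, every solution of (4) satisfies*

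$$|\nabla f|\le C(1+|x|),\qquad\nabla^2f\preceq\mu I,\qquad pf\ge\tfrac\mu2|x|^2-d\mu.$$

*Proof.* **The gradient.** Put $\chi(s)=2p\sqrt{1+s^2}$ and $Z=\frac12|\nabla f|^2-\chi(f)$. On $\{Z>0\}$ we have $p|f|\le\frac14|\nabla f|^2$, so (4) gives

$$\Delta f\ge\tfrac14|\nabla f|^2+\tfrac\mu2|x|^2.$$

The derivatives $\chi'$ and $\chi''$ are bounded. On the same set, (8) therefore gives

$$\begin{aligned}\mathcal LZ&=|H|^2+\nabla f\cdot(\mu x-p\nabla f)-\chi'(f)\big(\Delta f-|\nabla f|^2\big)-\chi''(f)|\nabla f|^2\\&\ge(\Delta f)^2/d-C\Delta f.\end{aligned}$$

Lemma A.1 applies with $N=2\Delta f$ and $q=2$, since $Z\le N$ and $|\nabla f|\le\sqrt{2N}$ on $\{Z>0\}$. Off this set we may take $N=0$. Hence $|\nabla f|^2\le C\sqrt{1+f^2}$. It follows that $(1+f^2)^{1/4}$ is Lipschitz, which gives the first bound.

**The Hessian.** For a unit vector $e$, let $Z=e^\top He$. By (8) and $|He|^2\ge Z^2$,

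$$\mathcal LZ\ge(Z-1)(Z-\mu).$$

Lemma A.1, with $N=Z$ and $q=2$, shows that $m=\sup Z$ is finite. Let $x_\epsilon$ maximize $Z-\epsilon\log(1+|x|^2)$. Then $Z(x_\epsilon)\to m$ as $\epsilon\to0$, and the gradient bound gives $\mathcal LZ(x_\epsilon)\le C\epsilon$. Thus $(m-1)(m-\mu)\le0$, so $m\le\mu$.

The last bound follows from (4) and $\Delta f\le d\mu$. ∎

## Appendix B. Proof of Theorem 3.1

**Necessity.** By the spectral theorem, $\nabla f=u+\mu v$, where $u,v\in L^2(\pi)$ satisfy $\mathcal Lu=-u$ and $\mathcal Lv=-\mu v$. These eigenfunctions are smooth and have gradients in $L^2(\pi)$.

Since $\mathcal Lx=-\nabla f$, each component $k$ of $u+v-x$ satisfies $\mathcal Lk=0$ and $\nabla k\in L^2(\pi)$. Choose compactly supported cutoffs $\chi_R\uparrow1$ with $|\nabla\chi_R|\le C/R$. Testing against $\chi_R\arctan k$ gives

$$\int\chi_R\frac{|\nabla k|^2}{1+k^2}\,d\pi=-\int\arctan(k)\,\nabla k\cdot\nabla\chi_R\,d\pi\longrightarrow0.$$

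So $k$ is constant, and after a translation $x=u+v$. This yields (5), and also

$$\nabla\big(\Delta f-\tfrac12|\nabla f|^2\big)=\mathcal L\nabla f=-u-\mu^2v=\mu x-p\nabla f.\tag{9}$$

Integrating, and adding a constant to $f$, we obtain (4).

**Sufficiency.** Lemma A.2 shows that $f$ is admissible and that the fields (5) grow at most linearly. Equation (8) gives $\mathcal Lu=-u$ and $\mathcal Lv=-\mu v$.

The drift of (3) has linear growth. Hence $\sup_{s\le t}|X_s|$ is square-integrable, whether $X_0$ is fixed or has law $\pi$. The local martingales

$$u(X_t)+\int_0^tu(X_s)\,ds,\qquad v(X_t)+\mu\int_0^tv(X_s)\,ds$$

are therefore square-integrable martingales. Since $\nabla f=u+\mu v$, this proves (1), and by Section 2 the rates lie in $\{1,\mu\}$. Taking expectations with $X_0\sim\pi$ shows that $u$ and $v$ have mean zero. ∎

## Appendix C. Proofs Relating to Theorem 4.1

Let $f$ solve (4), and define

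$$U=\frac1\delta\Big(\frac\mu2|x|^2-f-\frac{d\mu}{p}\Big),\qquad P=\nabla^2U,\qquad T=\operatorname{tr}P.$$

Then $\nabla U=u$, and $P\succeq0$ by Lemma A.2. Equations (4) and (8) become

$$T=\mu\,x\cdot u-\tfrac\delta2|u|^2-pU,\qquad\mathcal LP=\delta(P-P^2),\tag{10}$$

where $\mathcal L=\Delta-(\mu x-\delta u)\cdot\nabla$.

### C.1 Passing to the Dual Variable

**Lemma C.1.** *There is a subspace $\mathcal N$ such that $U$ is invariant under translations in $\mathcal N$. On $\mathcal N^\perp$, the Hessian of $U$ is positive definite and $u$ is a diffeomorphism onto $\mathcal N^\perp$.*

*Proof.* For a fixed vector $e$, (10) gives $\mathcal L(e^\top Pe)\le\delta\,e^\top Pe$. By the strong maximum principle, $e^\top Pe$ vanishes everywhere or nowhere. So $\mathcal N=\ker P(x)$ does not depend on $x$.

For $e\in\mathcal N$, the function $e\cdot u$ is constant and has mean zero, so it vanishes. This proves the invariance. We now restrict to $\mathcal N^\perp\cong\mathbb R^n$, where (10) still holds and $P\succ0$. We may assume $n\ge1$.

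For each unit vector $e\in\mathbb R^n$, the function $e\cdot u$ is nonconstant with mean zero, so it is positive somewhere. By compactness of the sphere, there are finitely many points $x_j$ and a constant $c>0$ with $\max_je\cdot u(x_j)\ge c$ for all such $e$. The tangent planes at these points give $U(x)\ge c|x|-C$. In particular, $U$ has a minimizer.

The map $u$ is an injective local diffeomorphism. Its image $\Omega$ is open and contains $0$. On $\Omega$, set $K(u)=x\cdot u-U(x)$ and $\mathcal E=u\cdot\nabla_u$. Then $\nabla_uK=x$ and $U=\mathcal EK-K$, so (10) reads

$$T=(p-\mathcal E)K-\tfrac\delta2|u|^2.\tag{11}$$

Suppose $\Omega\ne\mathbb R^n$. Choose $z\notin\Omega$ with $sz\in\Omega$ for $0\le s<1$, and write $sz=u(x_s)$. By (11), $\mathcal EK\le pK$, so $s^{-p}K(sz)$ is nonincreasing. Hence $U(x_s)\le(p-1)K(sz)$ stays bounded above as $s\uparrow1$. The points $x_s$ then have a limit point, which $u$ maps to $z$. This is a contradiction. ∎

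If $n=0$, then $U$ is constant and $f$ is quadratic. From now on $n\ge1$, and we regard functions on $\mathbb R^n$ as functions of either $x$ or $u$. Since $\mathcal Lu=-u$, the chain rule gives

$$\mathcal L\varphi=\operatorname{tr}(P^2\nabla_u^2\varphi)-\mathcal E\varphi.\tag{12}$$

Put $\Gamma=K-\frac12|u|^2$. Equation (11) becomes

$$T=(p-\mathcal E)\Gamma,\qquad\text{that is,}\qquad\frac{d}{ds}\big[s^{-p}\Gamma(su)\big]=-s^{-p-1}T(su).\tag{13}$$

Convexity gives $K\ge-U(0)$. Since $p>2$, it follows that $\liminf_{s\to\infty}s^{-p}\Gamma(su)\ge0$. Integrating (13), we obtain

$$0<\int_1^\infty s^{-p-1}T(su)\,ds\le\Gamma(u).\tag{14}$$

### C.2 The Main Identity

Let $Y=\nabla_u^2K=P^{-1}$ and $\phi=K-\frac14|u|^2$. For $\epsilon\in[0,1]$, define

$$B_\epsilon=(\mathcal E-2)\Gamma+\epsilon\phi,\qquad Z_\epsilon=(\mathcal E-4)B_\epsilon,\qquad Q=2\big|P^{1/2}(\mathcal EY)P\big|^2.$$

**Lemma C.2.** *We have $Q\ge2(\mathcal ET)^2/T$ and*

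$$\mathcal LZ_\epsilon=Q+(4-p)\,\mathcal EB_\epsilon+\epsilon\Big(|P|^2-2T+\tfrac\delta2|u|^2\Big).\tag{15}$$

*Proof.* Differentiating $T=\operatorname{tr}Y^{-1}$ twice along $\mathcal E$ gives

$$\mathcal ET=-\operatorname{tr}(P^2\mathcal EY),\qquad\mathcal E^2T=Q-\operatorname{tr}(P^2\mathcal E^2Y).\tag{16}$$

The first expression equals $-\langle P^{1/2},P^{1/2}(\mathcal EY)P\rangle$. The bound on $Q$ is then the Cauchy–Schwarz inequality.

We use the commutation rule $\nabla_u^2\,\mathcal E=(\mathcal E+2)\nabla_u^2$. It gives $\nabla_u^2Z_0=(\mathcal E-2)\mathcal EY$. By (12) and (16),

$$\mathcal LZ_0=Q-\mathcal E(\mathcal E-2)T-\mathcal EZ_0.$$

By (13), $(\mathcal E-2)T=(p-\mathcal E)B_0$. Together with $Z_0=(\mathcal E-4)B_0$, this proves (15) for $\epsilon=0$.

In the same way, $\nabla_u^2(\mathcal E-4)K=(\mathcal E-2)Y$. Using (11) in the second step,

$$\begin{aligned}\mathcal L(\mathcal E-4)K&=-\mathcal ET-2T-\mathcal E(\mathcal E-4)K\\&=(4-p)\,\mathcal EK-2T+\delta|u|^2.\end{aligned}$$

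Finally, for $\phi_1=-\frac14|u|^2$ we have $(\mathcal E-4)\phi_1=\frac12|u|^2$, and so

$$\mathcal L(\mathcal E-4)\phi_1=|P|^2-|u|^2=(4-p)\,\mathcal E\phi_1+|P|^2-\tfrac\delta2|u|^2.$$

Since $\phi=K+\phi_1$, the sum of the last two displays is the coefficient of $\epsilon$ in (15). ∎

### C.3 Proof of Theorem 4.1

Assume now that $\mu\le3$, so that $0\le4-p<2$. By (13) and (14), we have $\phi>0$ and

$$B_\epsilon\ge B_0=\delta\Gamma-T\ge-T.\tag{17}$$

Moreover, $Z_\epsilon=Z_0-\epsilon\Psi$, where

$$\Psi=(4-\mathcal E)\phi=(4-p)\Gamma+T+\tfrac12|u|^2\ge\tfrac12|u|^2.\tag{18}$$

**The penalized function attains its maximum.** Fix $\epsilon\in(0,1]$. By (13), (17) and (18),

$$Z_\epsilon\le Z_0=(2-\mathcal E)T-(4-p)B_0\le4T+|\mathcal ET|=:N.$$

On $\{Z_\epsilon>0\}$ we have $\mathcal EB_\epsilon=Z_\epsilon+4B_\epsilon\ge-4T$. On that set, Lemma C.2 gives

$$\mathcal LZ_\epsilon\ge\frac{2(\mathcal ET)^2}{T}+\frac\epsilon nT^2-10T.$$

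By Young's inequality, $|\mathcal ET|^{4/3}\le(\mathcal ET)^2/T+T^2$, and also $T^{4/3}\le1+T^2$. Hence

$$\mathcal LZ_\epsilon\ge c_\epsilon N^{4/3}-C_\epsilon(1+N)\quad\text{on }\{Z_\epsilon>0\}.$$

In the $x$ variable, the drift of $\mathcal L$ grows at most linearly. Lemma A.1 with $q=4/3$ therefore shows that $Z_\epsilon$ is bounded above. The same holds for $Z_{\epsilon/2}$. By (18), $Z_\epsilon=Z_{\epsilon/2}-\frac\epsilon2\Psi\to-\infty$ as $|u|\to\infty$. Thus $Z_\epsilon$ attains its maximum at some point $u_\epsilon$.

**An inequality along rays.** Let $\epsilon\in[0,1]$ be such that $m_\epsilon=\sup Z_\epsilon$ is finite. We claim that

$$\mathcal EB_\epsilon\ge Z_\epsilon-m_\epsilon\quad\text{everywhere}.\tag{19}$$

Since $\mathcal EB_\epsilon=Z_\epsilon+4B_\epsilon$, the claim says that $4B_\epsilon+m_\epsilon\ge0$. We have

$$\frac{d}{ds}\Big[s^{-4}\big(4B_\epsilon(su)+m_\epsilon\big)\Big]=4s^{-5}\big(Z_\epsilon(su)-m_\epsilon\big)\le0.$$

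If the claim failed at $u$, there would be $c>0$ with $B_\epsilon(su)\le-cs^4$ for all large $s$. By (17), this would give $T(su)\ge cs^4$. Since $p\le4$, the integral in (14) would diverge. This proves (19).

**Removing the penalty.** At $u_\epsilon$ we have $\mathcal LZ_\epsilon\le0$, and $\mathcal EB_\epsilon\ge0$ by (19). Hence (15) gives

$$\tfrac\delta2|u_\epsilon|^2\le2T-|P|^2=n-|P-I|^2\le n.$$

All the points $u_\epsilon$ thus lie in one closed ball $\mathcal B$. For every $u$,

$$Z_0(u)-\epsilon\Psi(u)\le Z_\epsilon(u_\epsilon)\le\max_{\mathcal B}Z_0.$$

Letting $\epsilon\to0$ shows that $Z_0$ attains a global maximum $m_0$.

**Conclusion.** By (15) and (19) with $\epsilon=0$,

$$\mathcal L(m_0-Z_0)\le-Q+(4-p)(m_0-Z_0).$$

The strong maximum principle gives $Z_0\equiv m_0$, and the same inequality then gives $Q\equiv0$. Since $P\succ0$, this means $\mathcal EY\equiv0$. So $Y$ is constant along rays, and by continuity at the origin it is constant. Hence $U$ and $f$ are quadratic.

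Write $\nabla f=Hx+\ell$ on $\mathbb R^d$. The first equation of (8) gives $(H-I)(H-\mu I)=0$ and $(pI-H)\ell=0$, so $\ell=0$. Evaluating (4) at the origin determines the constant term. ∎

## Appendix D. Proof of Theorem 4.2

Here $\delta>2$. For $a>1$, consider the initial value problem

$$u''=\gamma u'-u,\qquad\gamma:=\mu x-\delta u,\qquad u(0)=0,\quad u'(0)=a.$$

The function $w=u'$ satisfies

$$w'=\gamma w-u,\qquad w''=\gamma w'+\delta w(1-w).\tag{20}$$

In particular, $w'(0)=0$ and $w''(0)<0$. Let $(0,x_a)$ be the maximal interval on which $w>0>w'$. On it we have $0<w<a$ and $0<u<ax$, so the solution cannot blow up there. If $x_a<\infty$, exactly one of the following holds.

- **Type I:** $w(x_a)=0$. Then $w'(x_a)=-u(x_a)<0$.
- **Type II:** $w(x_a)>0$ and $w'(x_a)=0$. Then $w(x_a)\ne1$, since otherwise uniqueness for the second equation of (20) would give $w\equiv1$. So $w''(x_a)\ne0$.

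Both exits are transversal, and $w''(0)<0$. By continuous dependence on $a$, each type therefore occurs on an open set of values of $a$.

**Values close to one are of Type II.** For $a=1$ the solution is $u=x$. As $a\downarrow1$, the quotient $(w-1)/(a-1)$ converges in $C^1$ on compact sets to the solution of

$$z''=xz'-\delta z,\qquad z(0)=1,\quad z'(0)=0.$$

The function $\chi=-z'$ satisfies $\chi''=x\chi'-(\delta-1)\chi$, with $\chi(0)=0$ and $\chi'(0)=\delta$. Hence

$$\big[e^{-x^2/2}(x\chi'-\chi)\big]'=-(\delta-2)\,x\,e^{-x^2/2}\chi.$$

If $\chi\ge0$ on $(0,\infty)$, this gives $(\chi/x)'\le-c\,e^{x^2/2}/x^2$ for $x\ge1$, which forces $\chi$ to become negative. So $z'(x_1)>0$ at some $x_1>0$. For $a$ close to $1$ we then have $w>0$ on $[0,x_1]$ and $w'(x_1)>0$. Thus $a$ is of Type II.

**Values above $a_0:=\mu^2/(4\delta)$ are of Type I.** Note that $a_0>1$. On $[0,x_a)$, put $\ell=w'/w$ and $S=w-u\ell$. By (20),

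$$w\ell'=\mu w-\delta w^2-S\le a_0-S,\qquad S'=-u\ell',\qquad S(0)=a.$$

As long as $S>a_0$, we have $\ell'<0$, so $S$ is nondecreasing. It follows that $S\ge a$ and $\ell'\le-c$ on all of $[0,x_a)$, where $c=(a-a_0)/a$. Thus $\ell\le-cx$, which excludes Type II.

If $x_a=\infty$, then $w\le ae^{-cx^2/2}$, and $u$ increases to a finite limit $u_\infty>0$. But then $w'=\gamma w-u\to-u_\infty$, which contradicts $w>0$. So $a$ is of Type I.

**The solution.** Two disjoint nonempty open sets cannot cover $(1,\infty)$. Hence $x_a=\infty$ for some $a\in(1,a_0]$. Extend this $u$ to an odd function on $\mathbb R$, let $f_1'=\gamma$, and put $v=x-u$. Then

$$\mathcal Lu=-u,\qquad\mathcal Lv=-\mu v,\qquad f_1'=u+\mu v.$$

By the computation (9), $f_1$ solves (4) for a suitable constant of integration. Since $0<w\le a_0$ and $w$ is not constant, the function $f_1''=\mu-\delta w$ is nonconstant and takes values in $[\mu-\mu^2/4,\mu)$. Undoing the normalization gives the stated bounds.

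Equation (4) is additive over coordinates, so $\sum_if_1(x_i)$ solves it on $\mathbb R^d$. Neither $u$ nor $v$ vanishes identically, so by Theorem 3.1 both rates occur. ∎

## Appendix E. Proof of Proposition 2.1

The process $\xi_t=(X_t,\hat y_t)$ has generator

$$\mathcal G=-\Phi\hat y\cdot\nabla_x+\big(G\nabla f(x)-F\hat y\big)\cdot\nabla_{\hat y}+\tfrac{\sigma^2}{2}\operatorname{tr}\big(GG^\top\nabla_{\hat y}^2\big).$$

For a smooth function $\varphi$ of linear growth, any initial state $\xi$ and any $k$, we have

$$\mathbb E_\xi\,\varphi(\xi_t)=\sum_{j=0}^k\frac{t^j}{j!}\,\mathcal G^j\varphi(\xi)+O(t^{k+1})\qquad(t\downarrow0).$$

For compactly supported $\varphi$, this is Dynkin's formula iterated. In general, subtract a compactly supported smooth function that agrees with $\varphi$ near $\xi$. The remainder at $\xi_t$ is at most $C|\xi_t-\xi|^{2k+2}$ in absolute value. Its expectation is $O(t^{k+1})$, because the coefficients of (2) are Lipschitz.

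Let $q$ be the characteristic polynomial of $-A$, which has degree $\tilde d$. By (1), the function $t\mapsto\mathbb E_\xi\nabla f(X_t)$ is annihilated by $q(d/dt)$. The expansion above then gives $q(\mathcal G)\nabla f=0$ at every state $\xi$.

Each $\mathcal G^j\nabla f$ is a polynomial in $\hat y$ with coefficients that are smooth in $x$. Only the first term of $\mathcal G$ raises the degree in $\hat y$, and it does so by one. The part of $q(\mathcal G)\nabla f$ of degree $\tilde d$ is therefore $(-\Phi\hat y\cdot\nabla_x)^{\tilde d}\,\nabla f$, and it must vanish.

Since $\Phi$ is onto, $(e\cdot\nabla)^{\tilde d}\,\nabla f=0$ for every $e\in\mathbb R^d$. Thus $\nabla f$ is a polynomial. Being Lipschitz, it is affine. ∎
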